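# A Short Proof of Convergence in Time Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoppe's convergence theorem for discrete approximations of time optimal control problems in reflexive Banach spaces is reproved and corrected, for both distributed and boundary control. Suppose that the approximations and their adjoints are stable and consistent, and that the target balls are enlarged by suitable amounts tending to zero. Then the minimum times converge, and a subsequence of the optimal controls converges weakly\*. No controllability is needed for this. The almost everywhere convergence of controls asserted in the original theorem is false in general. It is proved here, under the original hypotheses, for strictly convex control spaces, and a counterexample is given for every other control space.

## 1. INTRODUCTION

Let $E$ and $V$ be real, reflexive, separable Banach spaces, and let $A$ generate a $C_0$-semigroup $S(t)$ on $E$. We study the system (C) given by

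$$(1.1)\qquad u(t)=S(t)u^0+L_tf,\qquad L_tf=\int_0^tK(t-\tau)f(\tau)\,d\tau ,$$

where $f$ belongs to the closed unit ball $F_t$ of $L^\infty(0,t;V)$. The kernel is

$$(1.2)\qquad K(s)=S(s)\qquad[\text{respectively } K(s)=-AS(s)D\,].$$

The first case, with $V=E$, is distributed control. Square brackets will always indicate the second case, boundary control. There $S$ is analytic, $D:V\to E$ is bounded and linear, and $\|K(s)\|=O(s^{\theta-1})$ as $s\to0$ for some $\theta>0$. In both cases $\|K\|$ is integrable on bounded intervals.

The target is a closed ball $B(u^1,\varepsilon)$ with $\varepsilon>0$, which we assume can be reached. The minimum time $t^*$ is the infimum of the times $t\ge0$ at which the reachable set $\mathcal R_t=S(t)u^0+L_tF_t$ meets the target. A control in $F_{t^*}$ is optimal if it reaches the target at time $t^*$.

The approximating systems $(\mathrm C_n)$ have the same form on reflexive spaces $E_n,V_n$, and all their data carry the index $n$. We require no uniformity in $n$ of the bounds $\|K_n(s)\|=O(s^{\theta_n-1})$. Put

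$$(1.3)\qquad d(t)=\operatorname{dist}(u^1,\mathcal R_t),\qquad d_n(t)=\operatorname{dist}(u_n^1,\mathcal R_{t,n}).$$

Our subject is Theorem 4.1 of Hoppe [8], which builds on [7]. Galerkin approximations of parabolic problems are treated in [9], [10]. Later results keep the target fixed but concern special classes of systems: self-adjoint parabolic systems with bounded control operator [14], and one-dimensional heat equations [3].

The proof in [8] develops a calculus of a-regular operators, proves convergence of the input maps, their adjoints and the reachable sets, and then corrects the terminal state by exact controllability. We keep the usual division into an upper and a lower estimate, but obtain each from one identity in which the singularity of $K_n$ disappears:

- On a constant control, the kernel can be integrated explicitly (cf. [6]).
- Against a functional in $D(A^*)$, the generator can be moved onto the functional, as in the theory of weak solutions [2].

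Density is then needed only for the limit system. Thus we never have to estimate the input maps $L_{t,n}$, extract limits in the state spaces, or correct a terminal state. For the use of the distance function in time optimal control, see [4].

One assertion of [8, Thm. 4.1] cannot be proved as printed. Parts (ii) and (iii) claim that a subsequence of the optimal controls converges at almost every time, and Section 5 shows that this is false. The error lies in the proof of [8, Thm. 3.6], where a subsequence chosen for one time $\tau$ is used for all $\tau$. We prove this assertion under the additional hypothesis that $V$ is strictly convex, and show that no weaker condition on $V$ suffices. All other assertions of the theorem are proved without additional hypotheses.

## 2. DISCRETE CONVERGENCE OF SEMIGROUPS AND CONTROLS

We use the framework of [8], [12]. For each of the spaces $X=E,V,E^*,V^*$ there are restriction maps $R_n:X\to X_n$ satisfying

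$$\|R_nx\|\to\|x\|,\qquad \|R_n(\alpha x+\beta y)-\alpha R_nx-\beta R_ny\|\to0 .$$

On the dual spaces we call them $Q_n$. For distributed control, $V_n=E_n$ with the same restrictions.

Strong convergence $x_n\to x$ means $\|x_n-R_nx\|\to0$. It respects linear combinations and implies $\|x_n\|\to\|x\|$. Consequently, for arbitrary $x_n$ and $x$,

$$(2.1)\qquad \limsup\|x_n-R_nx\|\le\limsup\|x_n-y_n\|+\|y-x\|\qquad\text{if } y_n\to y .$$

Weak convergence $x_n\rightharpoonup x$ means that $\langle\varphi_n,x_n\rangle\to\langle\varphi,x\rangle$ whenever $\varphi_n\to\varphi$. As in [8], the restrictions are understood to be compatible with duality, so that strong convergence implies weak convergence. Operators $B_n$ are *consistent* with $B$ if every $x\in D(B)$ admits $x_n\in D(B_n)$ with $x_n\to x$ and $B_nx_n\to Bx$. All these notions also apply along subsequences.

Strongly measurable functions $x_n$ on $(0,T)$ converge *boundedly* to a strongly measurable $x$ if they are uniformly bounded and $x_n(\tau)\to x(\tau)$ a.e. For any step function $\sigma$, scalar dominated convergence then gives

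$$(2.2)\qquad \int_0^T\|x_n-R_n\sigma\|\,d\tau\to\int_0^T\|x-\sigma\|\,d\tau .$$

Since $\int R_n\sigma\to\int\sigma$ and step functions are dense in $L^1$, it follows from (2.1) that $\int x_n\to\int x$.

For $g_n\in F_{T,n}$ we write $g_n\overset*\rightharpoonup f$ if

$$\int_0^T\langle\psi_n,g_n\rangle\,d\tau\to\int_0^T\langle\psi,f\rangle\,d\tau\qquad\text{whenever }\psi_n\to\psi\text{ boundedly.}$$

We use two standard facts about a reflexive space $X$. The dual of $L^1(0,T;X^*)$ is $L^\infty(0,T;X)$ (see [5, Ch. IV]). The adjoint of a $C_0$-semigroup on $X$ is a $C_0$-semigroup, generated by the adjoint of the generator.

The first lemma is a form of the Trotter–Kato theorem [13]. We prove it by the telescoping argument of Lax and Richtmyer [11].

**Lemma 2.1.** *Let $\|S_n(t)\|,\|S(t)\|\le C$ on $[0,T]$, and let $(A_n)$ be consistent with $A$. If $x_n\to x$ and $t_n\to t$ in $[0,T]$, then $S_n(t_n)x_n\to S(t)x$.*

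**Proof.** By (2.1) and the uniform bound, it suffices to treat $x$ in the dense set $D(A^2)$ and one sequence $x_n\to x$. Choose it with $A_nx_n\to Ax$. Since $\|S_n(t_n)x_n-S_n(t)x_n\|\le C|t_n-t|\,\|A_nx_n\|$, we need only show that

$$e(t,x):=\limsup\|S_n(t)R_nx-R_nS(t)x\|$$

vanishes. Choose $z_n\to Ax$ with $A_nz_n\to A^2x$. For $0\le h\le T$,

$$S_n(h)x_n-x_n-hz_n=\int_0^hS_n(s)(A_nx_n-z_n)\,ds+\int_0^h(S_n(s)-I)z_n\,ds .$$

The upper limit of the norm of this expression is at most $\frac12Ch^2\|A^2x\|$. The same bound holds for $\|S(h)x-x-hAx\|$, so (2.1) gives $e(h,x)\le Ch^2\|A^2x\|$. With $h=t/m$ we have

$$S_n(t)R_nx-R_nS(t)x=\sum_{j=0}^{m-1}S_n\big((m-1-j)h\big)\big(S_n(h)R_n-R_nS(h)\big)S(jh)x .$$

Hence $e(t,x)\le C\sum_je(h,S(jh)x)\le C^3t^2\|A^2x\|/m$ for every $m$. #

**Lemma 2.2.** *Every sequence $g_n\in F_{T,n}$ has a subsequence with $g_n\overset*\rightharpoonup f$ for some $f\in F_T$.*

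**Proof.** Let $\Sigma$ be a countable rational vector space of step functions which is dense in $L^1(0,T;V^*)$. Along a diagonal subsequence, $\Lambda(\sigma)=\lim\int\langle Q_n\sigma,g_n\rangle$ exists for all $\sigma\in\Sigma$. The functional $\Lambda$ is rationally linear and $|\Lambda(\sigma)|\le\|\sigma\|_{L^1}$, so it is represented by some $f\in F_T$. If $\psi_n\to\psi$ boundedly, (2.2) gives

$$\limsup\Big|\int\langle\psi_n,g_n\rangle-\int\langle\psi,f\rangle\Big|\le2\|\psi-\sigma\|_{L^1},\qquad\sigma\in\Sigma .$$

The right side can be made arbitrarily small. #

The next lemma serves only for pointwise convergence. It adapts to varying spaces the principle that a sequence converging weakly to an extreme point cannot oscillate (Visintin [15], Balder [1]).

**Lemma 2.3.** *Let $V$ be strictly convex, $g_n\in F_{T,n}$, $g_n\overset*\rightharpoonup f$, and $\|f(\tau)\|=1$ a.e. Then, along a subsequence, $g_n(\tau)\rightharpoonup f(\tau)$ a.e.*

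**Proof.** Fix $\chi\in V^*$, and put $h_n=\langle Q_n\chi,g_n\rangle-\langle\chi,f\rangle$ and $s_n=\operatorname{sign}h_n$. Every subsequence has a further subsequence along which $s_n\to s$ weakly\* in $L^\infty(0,T)$ and, by Lemma 2.2, $s_ng_n\overset*\rightharpoonup p$. For measurable $J\subset(0,T)$ and $\xi\in V^*$,

$$\int_J\langle\xi,f\pm p\rangle=\lim\int_J(1\pm s_n)\langle Q_n\xi,g_n\rangle\le\|\xi\|\int_J(1\pm s).$$

As $V^*$ is separable, $\|f\pm p\|\le1\pm s$ a.e. The sum of the vectors $f\pm p$ has norm $2$, so both bounds are attained and the triangle inequality is an equality. Strict convexity gives $f+p=(1+s)f$, that is, $p=sf$. Therefore

$$\int|h_n|=\int s_nh_n\to\int\langle\chi,p-sf\rangle=0 .$$

Thus $h_n\to0$ in $L^1$ along the whole sequence. Along a diagonal subsequence, $h_n\to0$ a.e. for all $\chi$ in a countable dense subset of $V^*$. Since $\|g_n(\tau)\|\le1$, this implies $g_n(\tau)\rightharpoonup f(\tau)$ a.e. #

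## 3. CONVERGENCE OF REACHABLE STATES

From now on we assume $u_n^0\to u^0$ and $u_n^1\to u^1$. We first record the usual existence argument. It does not use separability, so it applies to each $(\mathrm C_n)$ as well.

**Lemma 3.1.** *The sets $\mathcal R_t$ are convex and weakly compact, and $d$ is continuous. Hence $t^*=\min\{t\ge0: d(t)\le\varepsilon\}$, and an optimal control exists.*

**Proof.** For $\varphi\in E^*$ we have $K(\cdot)^*\varphi\in L^1(0,t;V^*)$. So $L_t$ is continuous from the weak\* to the weak topology, while $F_t$ is convex and weakly\* compact. Reversing time in the control gives

$$(3.1)\qquad \mathcal R_t=\Big\{S(t)u^0+\int_0^tK(s)h(s)\,ds:\ h\in F_t\Big\}.$$

Thus $|d(t')-d(t)|\le\|S(t')u^0-S(t)u^0\|+\int_t^{t'}\|K(s)\|\,ds$ for $t<t'$. #

Our two main assumptions are the following.

**(H1)** The norms $\|S_n(t)\|$ are bounded on bounded intervals, uniformly in $n$, and $(A_n)$ is consistent with $A$. [In addition, $(D_n)$ is consistent with $D$.]

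**(H2)** The sequence $(A_n^*)$ is consistent with $A^*$. [In addition, $\sup\|D_n\|<\infty$ and $(D_n^*)$ is consistent with $D^*$.]

In the notation of [8], (H1) is contained in $(A_1),(A_2)$ [and $(B_2)$], and (H2) is contained in $(A_3)$ [and $(B_1),(B_3)$].

**Theorem 3.2.** *Under* (H1), $\limsup d_n(t)\le d(t)$ *for every $t\ge0$.*

**Proof.** Given $v\in V$ with $\|v\|<1$, choose $v_n\to v$ [with $D_nv_n\to Dv$]. Then $\|v_n\|\le1$ for large $n$. For $0\le a<b$,

$$(3.2)\qquad \int_a^bK_n(s)v_n\,ds=\int_a^bS_n(s)v_n\,ds\qquad\big[\text{resp. }(S_n(a)-S_n(b))D_nv_n\big],$$

and the same identity holds for (C). By Lemma 2.1 and bounded convergence, these vectors tend to $\int_a^bK(s)v\,ds$. Also $S_n(t)u_n^0\to S(t)u^0$.

Let $y$ be a point of (3.1) given by a step function $h$ with values of norm less than $1$. Summing over the steps, we obtain $y_n\in\mathcal R_{t,n}$, for large $n$, with $y_n\to y$. Hence $\limsup d_n(t)\le\|u^1-y\|$. Every element of $F_t$ is an a.e. limit of such step functions, and $\|K\|$ is integrable. So these points $y$ are dense in $\mathcal R_t$. #

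**Theorem 3.3.** *Assume* (H1), (H2). *Let $t_n\to t$ in $[0,T]$, let $g_n\in F_{T,n}$ with $g_n\overset*\rightharpoonup f$, and put*

$$y_n=S_n(t_n)u_n^0+L_{t_n,n}g_n,\qquad y=S(t)u^0+L_tf .$$

*Then $\|y-u^1\|\le\liminf\|y_n-u_n^1\|$.*

**Proof.** Given $\varphi\in D(A^*)$, choose $\varphi_n\to\varphi$ with $A_n^*\varphi_n\to A^*\varphi$. Then

$$(3.3)\qquad K_n(s)^*\varphi_n=S_n(s)^*\varphi_n\qquad\big[\text{resp. }-D_n^*S_n(s)^*A_n^*\varphi_n\big],$$

and the same identity holds for (C). These functions are uniformly bounded on $(0,T]$. Lemma 2.1 applies to the adjoint semigroups. [The operators $D_n^*$, being uniformly bounded and consistent, satisfy $D_n^*\chi_n\to D^*\chi$ whenever $\chi_n\to\chi$.] Hence $K_n(s_n)^*\varphi_n\to K(s)^*\varphi$ whenever $s_n\to s>0$.

It follows that $\psi_n(\tau)=K_n(t_n-\tau)^*\varphi_n$, extended by zero for $\tau\ge t_n$, converges boundedly to $\psi(\tau)=K(t-\tau)^*\varphi$, extended by zero for $\tau\ge t$. Therefore

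$$\langle\varphi_n,y_n-u_n^1\rangle=\langle\varphi_n,S_n(t_n)u_n^0-u_n^1\rangle+\int_0^T\langle\psi_n,g_n\rangle\,d\tau\ \to\ \langle\varphi,y-u^1\rangle .$$

So $\langle\varphi,y-u^1\rangle\le\|\varphi\|\liminf\|y_n-u_n^1\|$ for all nonzero $\varphi$ in the dense subspace $D(A^*)$. #

Controllability enters only through the bang-bang property, which we need for Lemma 2.3. The asymptotic uniform exact controllability assumed in [8] implies:

**(U)** There are $T,\gamma>0$ such that $\int_0^T\|K_n(s)^*\varphi\|\,ds\ge\gamma\|\varphi\|$ for all large $n$ and all $\varphi\in E_n^*$.

We shall only use the following condition on the limit system.

**(N)** For each nonzero $\varphi\in E^*$, we have $K(s)^*\varphi\ne0$ for almost all $s>0$.

**Lemma 3.4.**

(i) *Under* (H1), (H2), *condition* (U) *implies* (N).

(ii) *Under* (N), *every optimal control $f^*$ of* (C) *satisfies $\|f^*(\tau)\|=1$ a.e. in $(0,t^*)$.*

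**Proof.** (i) The functions (3.3) converge boundedly. So (U) gives $\int_0^T\|K(s)^*\varphi\|\,ds\ge\gamma\|\varphi\|$ on $D(A^*)$, and by density on $E^*$.

For distributed control, $S(h)^*\varphi=0$ with $h\le T$ now implies $\gamma\|\varphi\|\le Ch\|\varphi\|$, where $C$ bounds $\|S\|$ on $[0,T]$. Thus $S(h)^*$ is injective for small $h$, and by the semigroup law for all $h$. [For $\varphi\neq0$, the function $K(\cdot)^*\varphi$ is analytic on $(0,\infty)$ and not identically zero, so its zeros are isolated.]

(ii) This is the classical separation argument (cf. [14, Cor. 3.2]). We may assume $t^*>0$. Then $d(t^*)=\varepsilon$ by Lemma 3.1, so some $\varphi\ne0$ satisfies $\langle\varphi,y\rangle\le\langle\varphi,z\rangle$ for all $y\in\mathcal R_{t^*}$ and $z\in B(u^1,\varepsilon)$. The endpoint of $f^*$ lies in both sets, and hence maximizes $\varphi$ on $\mathcal R_{t^*}$. With $\psi(\tau)=K(t^*-\tau)^*\varphi$, this means

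$$\int_0^{t^*}\langle\psi,f^*\rangle=\sup_{f\in F_{t^*}}\int_0^{t^*}\langle\psi,f\rangle=\int_0^{t^*}\|\psi\| .$$

Thus $\langle\psi,f^*\rangle=\|\psi\|>0$ a.e., which forces $\|f^*\|=1$ a.e. #

## 4. CONVERGENCE OF THE TIME OPTIMAL SOLUTIONS

For strong convergence, [8] assumes discrete compactness $(B_7)$ and a-regularity $(B_8)$ of the maps $D_n$. By definition, these give:

**(H3)** For every bounded sequence $v_n\in V_n$, indexed by any infinite set of integers, $(D_nv_n)$ has a strongly convergent subsequence. If $(D_nv_n)$ converges strongly, then $(v_n)$ has a strongly convergent subsequence.

**Theorem 4.1.** *Assume* (H1). *Let $u_n^0\to u^0$ and $u_n^1\to u^1$, and let $B(u^1,\varepsilon)$ be reachable for* (C), *with minimum time $t^*$. Define the positive numbers*

$$\varepsilon_n=\max\{\varepsilon,d_n(t^*)\},\qquad \eta(\delta)=\delta+|d(t^*+\delta)-d(t^*)|,\quad\delta>0 .$$

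(i) *We have $\varepsilon_n\to\varepsilon$, and $\eta(\delta)\to0$ as $\delta\to0$. For each $\delta>0$ and all sufficiently large $n$, there is $u_n\in\mathcal R_{t^*+\delta,n}$ with*

$$(4.1)\qquad \|u_n^1-u_n\|\le\varepsilon_n+\eta(\delta).$$

(ii) *Assume also* (H2). *Let $(\delta_n)$ be any positive null sequence, and put $r_n=\varepsilon_n+\eta(\delta_n)$. Then $B(u_n^1,r_n)$ is reachable for $(\mathrm C_n)$. Let $t_n^*$ be the minimum time, and let $g_n$ be any optimal control, extended by zero.*

- (a) *We have $t_n^*\to t^*$. Along a subsequence, $g_n\overset*\rightharpoonup f^*$ on $(0,t^*)$, where $f^*$ is an optimal control of* (C).
- (b) *If $V$ is strictly convex and* (U) *or* (N) *holds, then along a further subsequence $g_n(\tau)\rightharpoonup f^*(\tau)$ for almost all $\tau\in(0,t^*)$.*

(iii) *For boundary control, assume* (H3) *as well. Then in* (a), *$\int_Jg_n\to\int_Jf^*$ strongly for every measurable $J\subset(0,t^*)$. Under the hypotheses of* (b), *$g_n(\tau)\to f^*(\tau)$ strongly a.e. along the subsequence in* (b).

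**Proof.** (i) Theorem 3.2 gives $\limsup d_n(t^*)\le d(t^*)\le\varepsilon$, so $\varepsilon_n\to\varepsilon$. Continuity of $d$ gives $\eta(\delta)\to0$. Finally, (4.1) follows from $\varepsilon\le\varepsilon_n$ and

$$\limsup d_n(t^*+\delta)\le d(t^*+\delta)<\varepsilon+\eta(\delta).$$

(ii) Since $d_n(t^*)\le r_n$, the target of $(\mathrm C_n)$ is reachable and $t_n^*\le t^*$. Fix $T>t^*$. By Lemma 2.2, every subsequence has a further subsequence along which $t_n^*\to t\le t^*$ and $g_n\overset*\rightharpoonup f^*\in F_T$. Theorem 3.3 gives

$$\|S(t)u^0+L_tf^*-u^1\|\le\lim r_n=\varepsilon .$$

Hence $t=t^*$, and $f^*$ is optimal on $(0,t^*)$. This proves (a). Assertion (b) follows from Lemmas 3.4 and 2.3.

(iii) Let $(v_n)$ be bounded with $v_n\rightharpoonup v$. By (H3), each of its subsequences has a strongly convergent subsequence, whose limit must be $v$. So $v_n\to v$. Apply this to $v_n=\int_Jg_n$ and to $v_n=g_n(\tau)$. #

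**Remark.** The statement in [8] asks only for the existence of $\varepsilon_n$ and $\eta$, and our particular choice is not essential. The convergence proofs in (ii) and (iii) use only $\limsup r_n\le\varepsilon$ and $\limsup t_n^*\le t^*$. They therefore apply to any other choice with $\limsup\varepsilon_n\le\varepsilon$ and $\eta(0+)=0$ for which (4.1) can be satisfied with $\delta=\delta_n$ for all large $n$.

## 5. EXAMPLES AND APPLICATIONS

We first show that strict convexity is necessary in Theorem 4.1.

**Example 5.1.** Let $V$ be reflexive and separable but not strictly convex. Choose $a$ and $b\ne0$ with $\|a+sb\|=1$ for $|s|\le1$. Take

$$E=V,\quad A=-I,\quad D=I,\quad u^0=0,\quad u^1=\tfrac32a,\quad\varepsilon=1,$$

and let $(\mathrm C_n)=(\mathrm C)$ with identity restrictions. Both kernels in (1.2) equal $e^{-s}I$. All hypotheses of [8, Thm. 4.1(ii)] hold, for either type of control. Those of part (iii) also hold if $\dim V<\infty$.

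The set $\mathcal R_t$ is the ball about $0$ of radius $1-e^{-t}$, so $t^*=\log2$. Let $r_n$ be any target radii for which $t_n^*\to t^*$. For large $n$ we have $\rho_n:=1-e^{-t_n^*}=\frac32-r_n$, so $\rho_n\to\frac12$ and $r_n\to1$. The admissible control

$$f_n(\tau)=a+\operatorname{sign}(\sin n\tau)\,b$$

leads at time $t_n^*$ to a point $\rho_na+\beta_nb$, where $|\beta_n|\le\rho_n\le r_n$ for large $n$. Its distance from $u^1$ is $\|r_na-\beta_nb\|=r_n$, so $f_n$ is optimal.

The functions $\operatorname{sign}(\sin n\tau)$ have modulus $1$ a.e. and tend weakly\* to zero. By dominated convergence, no subsequence of them converges a.e. on $(0,t^*)$. Hence no subsequence of $f_n(\tau)$ converges weakly for almost all $\tau\in(0,t^*)$.

Nor can the printed theorem be saved by selecting the optimal controls suitably.

**Example 5.2.** Consider boundary control, with (C) as above, $V=V_n=\mathbb R^2$ under the maximum norm, and $a=(1,0)$. Let $E_n$ be the real space $\mathbb R^2\times\mathbb C$ with

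$$\|(x,z)\|=\max\{|\ell_n(x,z)|,|x_2|,|z|\},\qquad \ell_n(x,z)=x_1+\tfrac1n\operatorname{Re}z .$$

The restrictions on $E$ and $E^*$ append a zero component. Put $u_n^0=0$, $u_n^1=(u^1,0)$, and

$$A_n(x,z)=(-x,inz),\qquad D_nv=(v,iv_2/n).$$

Then $K_n(s)v=(e^{-s}v,e^{ins}v_2)$.

The semigroups are analytic. They and the kernels are bounded uniformly in $n$, as are the resolvents at each $\lambda>0$. Moreover, $A_nR_n=R_nA$, $A_n^*Q_n=Q_nA^*$, $D_n^*Q_n=D^*$ and $\|D_n-R_n\|\to0$. Together with $\dim V=2$, these facts give all the stability, consistency, a-regularity and compactness hypotheses of [8, Thm. 4.1].

The adjoint kernel maps $(\varphi,\zeta)$ to $(\varphi_1e^{-s},\ \varphi_2e^{-s}+\operatorname{Re}(\zeta e^{ins}))$. Integrating its second component over $(0,T)$ against $1$, $\cos ns$ and $\sin ns$ gives $(1-e^{-T})\varphi_2$, $\frac T2\operatorname{Re}\zeta$ and $-\frac T2\operatorname{Im}\zeta$, up to errors $O((|\varphi_2|+|\zeta|)/n)$. So (U) holds for every $T>0$.

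The maximum of $\ell_n$ on $\mathcal R_{t,n}$ is the strictly increasing function

$$m_n(t)=1-e^{-t}+\frac1n\int_0^t|\cos ns|\,ds .$$

It is attained only by the control $(1,\operatorname{sign}\cos n(t-\tau))$. Reaching the target at time $t$ requires $m_n(t)\ge\frac32-r_n$. Hence any radii with $\limsup r_n\le1$ and $t_n^*\to\log2$ satisfy $r_n\to1$.

For large $n$, let $t_n$ solve $m_n(t_n)=\frac32-r_n$, so that $t_n\to\log 2$. The endpoint of the maximizing control satisfies $|x_2|,|z|\le t_n<r_n$, and therefore lies in the target. Thus $t_n^*=t_n$, and $(1,\operatorname{sign}\cos n(t_n-\tau))$ is the *only* optimal control. As before, no subsequence converges almost everywhere.

Finally, suppose that $V$ and $V_n$ are Hilbert spaces, as in the parabolic boundary control problems of [8, Sect. 5], where $V=L^2(\Gamma)$. Strict convexity is then automatic. For boundary control, analyticity shows that (N) holds as soon as some $L_T$ has dense range.

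In this setting the convergence in Theorem 4.1(ii)(b) is strong even without (H3). Indeed, identify the spaces with their duals, and let $v=f^*(\tau)$, so that $\|v\|=1$. If $v_n\rightharpoonup v$ and $\limsup\|v_n\|\le1$, then

$$\limsup\|v_n-Q_nv\|^2\le1-2+1=0 .$$

Applying this to both $v_n=g_n(\tau)$ and $v_n=R_nv$ gives $g_n(\tau)\to f^*(\tau)$ a.e.

## REFERENCES

[1] Balder, E.J. 'On weak convergence implying strong convergence in $L_1$-spaces'. *Bull. Austral. Math. Soc.* 33, 363–368 (1986)

[2] Ball, J.M. 'Strongly continuous semigroups, weak solutions, and the variation of constants formula'. *Proc. Amer. Math. Soc.* 63, 370–373 (1977)

[3] Bárcena-Petisco, J.A. and Tucsnak, M. 'On the homogenization of norm and time optimal controls for parabolic equations with oscillating coefficients'. arXiv:2609.14622 (2026)

[4] Bonifacius, L. and Kunisch, K. 'Time-optimality by distance-optimality for parabolic control systems'. arXiv:1809.01965 (2018)

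[5] Diestel, J. and Uhl, J.J. *Vector Measures*. Amer. Math. Soc.: Providence, 1977

[6] Fattorini, H.O. 'Boundary control systems'. *SIAM J. Control* 6, 349–385 (1968)

[7] Hoppe, R.H.W. 'On the approximate solution of time-optimal control problems'. *Appl. Math. Optim.* 9, 263–290 (1983)

[8] Hoppe, R.H.W. 'Constructive aspects in time optimal control'. *Lecture Notes in Mathematics* 1190, 243–272 (1986)

[9] Knowles, G. 'Finite element approximation of parabolic time optimal control problems'. *SIAM J. Control Optim.* 20, 414–427 (1982)

[10] Lasiecka, I. 'Ritz–Galerkin approximation of the time optimal boundary control problem for parabolic systems with Dirichlet boundary conditions'. *SIAM J. Control Optim.* 22, 477–500 (1984)

[11] Lax, P.D. and Richtmyer, R.D. 'Survey of the stability of linear finite difference equations'. *Comm. Pure Appl. Math.* 9, 267–293 (1956)

[12] Stummel, F. 'Diskrete Konvergenz linearer Operatoren I'. *Math. Ann.* 190, 45–92 (1970)

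[13] Trotter, H.F. 'Approximation of semi-groups of operators'. *Pacific J. Math.* 8, 887–919 (1958)

[14] Tucsnak, M., Wang, G. and Wu, C.-T. 'Perturbations of time optimal control problems for a class of abstract parabolic systems'. arXiv:1502.01840 (2015)

[15] Visintin, A. 'Strong convergence results related to strict convexity'. *Comm. Partial Differential Equations* 9, 439–466 (1984)
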